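\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Constructive Auditing For Halfspace Subgroups\\ In Quasi-Polynomial Time}
\author{Claude}
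\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to exhibit a halfspace subgroup that a given classifier treats unfairly. Hsu, Huang and Juba showed that, under a cryptographic assumption, random examples do not allow even a weak audit in polynomial time when the features are Gaussian. An auditor that can query the classifier escapes their lower bound. However, the known algorithms that return a halfspace still take time $2^{\poly(1/\gamma)}$ to respond to unfairness $\gamma$.

We remove this exponential dependence by proving a Goldreich--Levin theorem for halfspaces. If some halfspace is $\gamma$-unfair under the Gaussian distribution, we find a $\gamma^{O(\log(1/\gamma))}$-unfair halfspace in time $\poly(d)\cdot(1/\gamma)^{O(\log(1/\gamma))}$. For every constant $\alpha\in(0,1)$, we find a $\gamma^{O(1/\alpha)}$-unfair halfspace in time $\poly(d)\cdot 2^{O(\gamma^{-\alpha})}$. Nothing is assumed about the classifier. The same results hold for Boolean attributes under every known product distribution, with $\gamma/d$ in place of $\gamma$. On the negative side, a polynomial loss is necessary: if tensor PCA is sub-exponentially hard, no exponent below $2$ can be achieved for all $\alpha$.
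\end{abstract}

\section{INTRODUCTION}
A classifier can be even-handed with respect to each protected attribute and still harm a group that is defined by several of them. Kearns et al.~\cite{knrw} therefore asked for an \emph{auditor}: an algorithm that, whenever some subgroup in a rich class is treated $\gamma$-unfairly, exhibits a subgroup in the same class that is treated $\gamma'$-unfairly, in time polynomial in $1/\gamma'$. Algorithms for subgroup fairness and multicalibration call such a procedure as an oracle~\cite{knrw,hkrr}. In this work we construct one for halfspace subgroups, with $1/\gamma'$ quasi-polynomial in $1/\gamma$, when the features are Gaussian and the classifier can be queried.

\subsection{Background and Motivation}
Hsu, Huang and Juba~\cite{hhj} asked whether auditing becomes tractable for Gaussian features. They gave an additive approximation scheme for homogeneous halfspaces. They also proved that, under the sub-exponential hardness of Learning With Errors, no polynomial-time algorithm that sees only random examples can tell a perfectly fair classifier from a $1/\log^{A}d$-unfair one, for any constant $A>1/2$. This excludes even a $1/\poly(d)$-approximation of the worst subgroup.

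\begin{example}
Fix a unit vector $w$ and a large number $s$, and accept an applicant $x$ exactly when $\lfloor s\,w\cdot x\rfloor$ is even. The subgroup $\{w\cdot x>0\}$ has unfairness $\Theta(1/s)$. The hard instances of~\cite{hhj} are noisy versions of this rule. On independent applicants its decisions look like coin flips. On two nearly identical applicants they are correlated, and such pairs reveal $w$.
\end{example}

The labels in an audit come from a decision rule, and a decision rule can often be run on inputs that the auditor chooses. It is therefore natural to ask whether the multiplicative guarantees ruled out in~\cite{hhj} become possible with queries. The question is much harder than the example suggests, because the harmful pattern may explain only a $\poly(\gamma)$ fraction of the classifier's behavior and the rest is arbitrary.

\subsection{Challenges of Auditing through Queries}
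Diakonikolas et al.~\cite{dkktz24} showed that queries reduce the dimension of agnostic halfspace learning to $\poly(1/\epsilon)$. They then search the reduced space exhaustively. An additive error $\epsilon$ is informative only when $\epsilon<\gamma$, so this approach takes time $2^{\poly(1/\gamma)}$. They also gave evidence that additive error $\epsilon$ cannot be reached by a halfspace in time $\poly(d/\epsilon)$.

A second approach is to imitate the Goldreich--Levin algorithm~\cite{gl,km}. An unfair halfspace forces the classifier to correlate with some wave $e^{iv\cdot x}$, and conversely. Unlike parities, however, these waves are far from orthogonal. Even if $v$ is known to within distance $1$, finding a frequency with noticeable correlation amounts to optimizing an arbitrary polynomial in $\poly(1/\gamma)$ variables over a ball. Ordinary gradient ascent fails, since the polynomial may vanish to high order at the starting point.

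\subsection{Our Contribution}
Our main result (Theorem~\ref{thm:main}) is a trade-off between time and the quality of the certificate. Let $N=1/\gamma$ for Gaussian features. For every $t\ge4$, we find a $\gamma'$-unfair halfspace with
\[
\gamma'=N^{-O(1+\log N/\log t)}\qquad\text{in time}\qquad \poly(d)\cdot N^{O(t+\log N)} .
\]
Table~\ref{tbl} shows the two ends of this trade-off. At $t=4$ we obtain an auditor in the original sense of Kearns et al., since we may take $\gamma'=N^{-C\log N}$ and the time is then $\poly(d,1/\gamma')$.

\begin{table}[ht]
\caption{finding an unfair halfspace with queries under the Gaussian distribution}\label{tbl}
\centering
\begin{tabular}{lll}
\toprule
 & unfairness of the certificate & time, up to $\poly(d)$\\
\midrule
dimension reduction and search~\cite{dkktz24} & $\gamma/2$ & $2^{\poly(1/\gamma)}$\\
this work, any constant $\alpha\in(0,1)$ & $\gamma^{O(1/\alpha)}$ & $2^{O(\gamma^{-\alpha})}$\\
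this work & $\gamma^{O(\log(1/\gamma))}$ & $(1/\gamma)^{O(\log(1/\gamma))}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Take $t=\sqrt{\log d}$. The auditor then runs in time $\poly(d)$ for every $\gamma\ge2^{-\sqrt{\log d}}$, with $\gamma'=d^{-o(1)}$. For $\gamma=1/\log^A d$, which is hard from random examples, $\gamma'$ is again inverse polylogarithmic. Exhaustive search runs in polynomial time only when $1/\gamma$ is below a fixed power of $\log d$.
\end{remark}

The same trade-off holds for Boolean attributes under any known product distribution, with $N=d/\gamma$. For instance, if some halfspace is $1/\poly(d)$-unfair, we find a $1/\poly(d)$-unfair one in time $2^{O(d^\alpha)}$. For Gaussian features we also obtain an oracle-free method for repairing a classifier (Corollary~\ref{cor:repair}).

The main idea is to extend the correlation with $e^{iv\cdot x}$ to complex frequencies, and to follow its gradient at a \emph{random complex point} around the current guess. We show that one of two things holds. Either this gradient points toward the hidden frequency with noticeable probability, or the Taylor expansion at the guess has substantial weight in degree $O(\log N/\log t)$. In the second case, a random real perturbation of the guess is already a good frequency.

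Our second contribution is a lower bound (Theorem~\ref{thm:hard}). Under a standard conjecture on tensor PCA, achieving $\gamma'=\gamma^{2-\epsilon}$ requires time exponential in a power of $1/\gamma$, even if the classifier is given explicitly.

\begin{remark}
We do not obtain $\gamma'=\poly(\gamma)$ in time $\poly(d/\gamma)$, and our lower bound does not exclude it. The guarantee is also multiplicative by nature: the returned subgroup need not be nearly the worst one.
\end{remark}

Section~2 gives definitions and background. Section~3 reduces auditing to a search for frequencies. Section~4 proves the lower bound, and Section~5 gives the algorithms. Section~6 discusses what remains open.

\subsection{Related Work}
From random examples, halfspaces can be properly and agnostically learned under the Gaussian in time $d^{O(1/\epsilon^2)}+2^{\poly(1/\epsilon)}$~\cite{dkktz21,tv}. Huang and Juba~\cite{hj} extended the cryptographic hardness of auditing to homogeneous halfspaces. Ajarra and Basu~\cite{ab} study active auditing of multi-group fairness. Our dimension reduction (Lemma~\ref{lem:pca}) is the gradient PCA of De, Mossel and Neeman~\cite{dmn} and Diakonikolas et al.~\cite{dkktz24}. Locating a frequency from coarse to fine scales is standard in sparse Fourier transforms~\cite{hikp}. Liu~\cite{liu} searches Fourier space with queries to recover the directions in a sum of ridge functions, whereas our classifier has no such structure.

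The closest problem technically is that of finding the product state nearest to a quantum state. Bakshi et al.~\cite{bbk} solve it to additive error $\epsilon$ in time $n^{\poly(1/\epsilon)}$ and show that inverse-polynomial error is NP-hard; see also~\cite{bhn}. Our algorithm for Boolean attributes borrows their scheme of maintaining a small cover while coordinates are added one at a time.

Trading time for accuracy in polynomial optimization, by lucky random vectors or by reweighting, appears in~\cite{kn,bgglt,bks}. Our trade-off has the same shape as that of Arora, Barak and Steurer for small-set expansion~\cite{abs}. To our knowledge, no earlier algorithm returns a halfspace with a comparable guarantee in less than exponential time in a fixed power of $1/\gamma$ or $d$.

\section{PRELIMINARIES}
We write $|z|$ for the Euclidean norm on $\C^m$, and $z\cdot z'=\sum_jz_jz'_j$ with no conjugation. Logarithms are natural. Algorithms use exact real arithmetic and can sample from standard distributions. The distribution $\D$ of individuals is either $\mathcal N(0,I_d)$ or a known product distribution on $\{0,1\}^d$ with no constant coordinate. Any other known Gaussian reduces to the first case by an affine change of variables.

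A classifier is a measurable function $c$ with values in $[0,1]$, giving the probability of acceptance. A query at $x$ returns an independent decision in $\{0,1\}$ with mean $c(x)$. Deterministic classifiers are a special case. We identify a subgroup with its $\{0,1\}$-valued indicator.

\begin{definition}[Statistical Parity Subgroup Fairness~\cite{knrw}]
The unfairness of $c$ on a subgroup $h$ is
\[
\Pr\{h=1\}\cdot\big|\E[c]-\E[c\mid h=1]\big|=|\Cov(c,h)| .
\]
We call $h$ $\gamma$-unfair if this is at least $\gamma$. We call $c$ $\gamma$-unfair if some halfspace is $\gamma$-unfair, and $\gamma$-fair otherwise.
\end{definition}

\begin{definition}[Constructive Auditing With Queries]
A $(\gamma,\gamma')$-auditor queries $c$ and returns either a halfspace or ``fair''. With probability at least $1-\delta$, any halfspace that it returns is $\gamma'$-unfair, and it does return a halfspace if $c$ is $\gamma$-unfair.
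\end{definition}

Throughout, $\gamma\le1/4$ and
\[
f=c-\E[c],\qquad \hat f(v)=\E_{x\sim\D}\big[f(x)e^{-iv\cdot x}\big].
\]
Thus $|f|\le1$ and $\Cov(c,h)=\E[fh]$. The decision at $x$ minus the decision at a fresh random point is an unbiased estimate of $f(x)$ that lies in $[-1,1]$. This is the only access to $f$ that we need. We often use that a $[0,1]$-valued random variable with mean at least $\mu$ is at least $\mu/2$ with probability at least $\mu/2$.

\begin{fact}[Hypercontractivity~\cite{odonnell}]\label{fac:hyper}
A polynomial $W$ of degree at most $K$ in Gaussian variables satisfies $\E|W|^4\le9^K(\E|W|^2)^2$. If $\E|W|^2=1$, then $\Pr\{|W|>B\}\le\exp(-\Omega_K(B^{2/K}))$ for large $B$.
\end{fact}

We will work in the Bargmann--Fock space~\cite{bargmann}. Let $g\in\C^m$ denote a standard complex Gaussian, with density $\pi^{-m}e^{-|z|^2}$. Consider an entire function $F(z)=\sum_{\alpha}a_\alpha z^\alpha/\sqrt{\alpha!}$, and let $F^{=j}$ be its homogeneous part of degree $j$. For $\tau\ge1$, define
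\[
\norm F^2=\sum_\alpha|a_\alpha|^2=\E|F(g)|^2,\qquad
\norm F_\tau^2=\sum_j\tau^{-j}\norm{F^{=j}}^2=\E|F(g/\sqrt\tau)|^2 .
\]
The \emph{amplitude} of $F$ at $z$ and the \emph{recentering} of $F$ at $p$ are
\[
A_F(z)=|F(z)|e^{-|z|^2/2},\qquad F_p(z)=F(p+z)\,e^{-\bar p\cdot z-|p|^2/2}.
\]

\begin{fact}\label{fac:fock}\leavevmode
\begin{enumerate}
\item[(1)] $|F^{=j}(z)|\le\norm{F^{=j}}\,|z|^j/\sqrt{j!}$, and $A_F(z)\le\norm F$.
\item[(2)] If $\norm F\le1$ and $K\ge12|z|^2$, then $|F(z)-F^{\le K}(z)|\le2^{-K}$.
\item[(3)] $\norm{F_p}=\norm F$ and $A_{F_p}(z)=A_F(p+z)$.
\item[(4)] If $Q$ is a polynomial of degree at most $K$, then $\E\,Q(g)=Q(0)$ and $\E|\nabla Q(g)|^2\le K\,\E|Q(g)|^2$.
\end{enumerate}
\end{fact}
\begin{proof}
Part (1) is Cauchy--Schwarz. Part (2) follows since $|z|^j/\sqrt{j!}\le(e|z|^2/j)^{j/2}\le2^{-j}$ for $j>K$. The second identity in (3) is a direct computation, and integrating its square gives the first. Part (4) follows from the orthonormality of the functions $g^\alpha/\sqrt{\alpha!}$.
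\end{proof}

Our lower bound uses the following conjecture. The signal strength in it is polynomially below the threshold $n^{k/4}$ for known efficient algorithms. Sub-exponential algorithms and matching low-degree lower bounds are known in this regime~\cite{wem,kwb}.

\begin{assumption}[Sub-exponential Hardness Of Tensor PCA]\label{asp}
Let $G$ be an order-$k$ tensor on $\R^n$ with independent $\mathcal N(0,1)$ entries, and let $v$ be a uniformly random unit vector. For each $k\ge4$ there is $c_k>0$ such that no randomized algorithm with running time $2^{O(n^{c_k})}$ distinguishes $G$ from $G+n^{(k-1)/4}v^{\otimes k}$ with success probability $2/3$.
\end{assumption}

\section{FROM AUDITING TO FREQUENCY SEARCH}
In this section we show that, up to polynomial losses, an unfair halfspace is the same thing as a frequency $v$ of moderate length at which $|\hat f(v)|$ is large.

\begin{theorem}[Main Reduction]\label{thm:red}\leavevmode
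\begin{enumerate}
\item[(1)] If $\D$ is Gaussian and $c$ is $\gamma$-unfair, then in time $\poly(d/\gamma)$ and with probability at least $1/2$ we can find a subspace $V$ of dimension $\gamma^{-O(1)}$ that contains some $v$ with $|v|\le\gamma^{-3}$ and $|\hat f(v)|\ge\gamma^3/8$.
\item[(2)] If $\D$ is supported on $\{0,1\}^d$ and $c$ is $\gamma$-unfair, then $|\hat f(v)|=\Omega(\gamma/d^2)$ for some $v\in\R^d$.
\item[(3)] Suppose that $|\hat f(v)|\ge\eta$ and $\E(v\cdot x)^2\le B^2$. Draw $\theta$ uniformly from $[-4B^2/\eta,4B^2/\eta]$, and put $\mu=\eta^2/(32B^2)$. With probability at least $\mu$, the halfspace $\{v\cdot x>\theta\}$ is $\mu$-unfair.
\end{enumerate}
\end{theorem}

We prove the theorem at the end of the section. The first ingredient identifies the Fourier transform of the unfairness along a line.

\begin{lemma}\label{lem:profile}
Let $\Delta(\theta)=\E[f\,\one\{v\cdot x>\theta\}]$. Then $|\Delta(\theta)|\le\E(v\cdot x)^2/\theta^2$, and for real $s$,
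\[
\hat f(sv)=-is\int_\R e^{-is\theta}\Delta(\theta)\,d\theta .
\]
\end{lemma}
\begin{proof}
Let $X=v\cdot x$. Since $\E f=0$, we have $|\Delta(\theta)|\le\min(\Pr\{X>\theta\},\Pr\{X\le\theta\})$, which gives the bound. For the identity, multiply
\[
e^{-isX}-1=-is\int_\R e^{-is\theta}\big(\one\{X>\theta\}-\one\{0>\theta\}\big)\,d\theta
\]
by $f$ and take expectations.
\end{proof}

The second ingredient is the dimension reduction of~\cite{dmn,dkktz24}, which we prove in the form that we need.

\begin{lemma}\label{lem:pca}
Let $\D$ be Gaussian and $S\ge2$. In time $\poly(d,S,1/\eta)$ and with probability at least $1/2$, we can find a subspace $V$ of dimension $O(S^4/\eta^2)$ with the following property. If $|v|\le S$ and $|\hat f(v)|\ge\eta$, then the projection $v_V$ satisfies $|\hat f(v_V)|\ge\eta/4$.
\end{lemma}
\begin{proof}
Let $\sigma=1/S$, $\rho=\sqrt{1-\sigma^2}$ and $\psi(x)=\E_y f(\rho x+\sigma y)$, where $y\sim\mathcal N(0,I_d)$. Then
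\begin{equation}\label{eq:smooth}
\hat\psi(v/\rho)=e^{-\sigma^2|v|^2/(2\rho^2)}\hat f(v),\qquad \nabla\psi(x)=\frac\rho\sigma\,\E_y[f(\rho x+\sigma y)\,y].
\end{equation}
Hence $M=\E[\nabla\psi\nabla\psi^\top]$ has trace at most $S^2$, and
\[
M=(\rho/\sigma)^2\,\E[f(\rho x+\sigma y)f(\rho x+\sigma y')\,yy'^\top].
\]
Put $\kappa=\eta/(8S)$. Estimate $M$ by a symmetric matrix to within $\kappa^2/4$ in operator norm, and let $V$ be spanned by the eigenvectors of the estimate with eigenvalue at least $\kappa^2/2$. Then $\dim V\le4S^2/\kappa^2$, and $\E(\partial_u\psi)^2\le\kappa^2$ for every unit vector $u\perp V$.

Write $v/\rho=v_V/\rho+s_0u$ with such a $u$ and $0\le s_0\le2S$, and let $H(s)=\hat\psi(v_V/\rho+su)$. Gaussian integration by parts gives
\[
H'(s)+sH(s)=-i\,\E\big[\partial_u\psi(x)\,e^{-i(v_V/\rho+su)\cdot x}\big],
\]
and the right side has modulus at most $\kappa$. Therefore $|H(s_0)|\le|H(0)|+s_0\kappa\le|H(0)|+\eta/4$. By \eqref{eq:smooth}, $|H(s_0)|\ge e^{-2/3}\eta\ge\eta/2$ and $|H(0)|\le|\hat f(v_V)|$.
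\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
For (1), let $w$ be the unit normal of a $\gamma$-unfair halfspace, and define $\Delta$ from $w$. Then $\Delta$ is $1$-Lipschitz and $|\Delta|$ reaches $\gamma$, so $\int\Delta^2\ge2\gamma^3/3$. Let $\eta$ be the maximum of $|\hat f(sw)|$ over $|s|\le\gamma^{-3}$. Since $\E f=0$, we also have $|\hat f(sw)|\le\min(1,|s|)$. Lemma~\ref{lem:profile} and Plancherel's theorem give
\[
\frac{4\pi\gamma^3}3\le\int_\R\frac{|\hat f(sw)|^2}{s^2}\,ds\le4\eta+2\gamma^3 .
\]
So $\eta\ge\gamma^3/2$, and Lemma~\ref{lem:pca} applies.

For (2), every halfspace on $\{0,1\}^d$ has integer weights $w$ of size $2^{O(d^2)}$~\cite{muroga}. It is thus the indicator that $w\cdot x$ lies in an interval of $\mathbb Z_q$, for some $q=2^{O(d^2)}$. The Fourier coefficients of an interval in $\mathbb Z_q$ have total modulus $O(\log q)$. Expanding $\E[fh]$ in them gives the claim.

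For (3), Lemma~\ref{lem:profile} gives $\int|\Delta|\ge\eta$, and the range $|\theta|>4B^2/\eta$ contributes at most $\eta/2$. Hence $\E_\theta|\Delta(\theta)|\ge\eta^2/(16B^2)=2\mu$.
\end{proof}

\section{THE HARDNESS OF AUDITING WITH A SMALL LOSS}
Before giving the algorithm, we show that some polynomial loss is unavoidable at the running times that we aim for.

\begin{theorem}\label{thm:hard}
Under Assumption~\ref{asp}, for every $\epsilon\in(0,1)$ there is $\alpha>0$ such that no $(\gamma,\gamma^{2-\epsilon})$-auditor for Gaussian features runs in time $\poly(d)\cdot2^{O(\gamma^{-\alpha})}$ with $\delta=1/10$. This holds even for deterministic classifiers that are given explicitly.
\end{theorem}
\begin{proof}
Fix $k\ge6/\epsilon$ and let $T$ be the input tensor. With high probability, $\norm T_F=\Theta(n^{k/2})$ in both cases. Write $x=(x_1,\dots,x_k,\xi)\in(\R^n)^k\times\R$, and let $P(x)=T(x_1,\dots,x_k)/\norm T_F$. Put $B=\log^kn$, and let $\tilde P$ be $P/B$ clipped to $[-1,1]$. The classifier accepts $x$ exactly when the fractional part of $n^k\xi$ is less than $(1+\tilde P(x))/2$.

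Fix a halfspace $h=\one\{w\cdot x>\theta\}$ with $|w|=1$, and condition on $x_1,\dots,x_k$. As a function of $\xi$, the difference $c-(1+\tilde P)/2$ has period $n^{-k}$ and mean zero over each period. The product of $h$ and the Gaussian density has total variation at most $1$. Integrating by parts in $\xi$, and then using Fact~\ref{fac:hyper} to remove the clipping, we get
\[
\Cov(c,h)=\frac{\E[Ph]}{2B}\pm O(n^{-k}).
\]
The polynomial $P$ is a combination of Hermite polynomials of degree exactly $k$. Hence
\[
\E[Ph]=\frac{T(w_1,\dots,w_k)}{\norm T_F}\cdot\E_{X\sim\mathcal N(0,1)}\big[\mathrm{He}_k(X)\one\{X>\theta\}\big],
\]
where $w_1,\dots,w_k$ are the blocks of $w$. The last factor is $O_k(1)$, and it is a nonzero constant for a suitable $\theta$.

In the planted case, take $w_j=v/\sqrt k$. The unfairness is $\Omega_k(n^{-(k+1)/4}/B)$, which exceeds $\gamma:=n^{-(k+2)/4}$ for large $n$.

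In the null case, a union bound over a net shows that, with high probability, $|T(w_1,\dots,w_k)|=O_k(\sqrt n)$ for all $w$. Every halfspace then has unfairness $o(n^{-(k-1)/2})$. By the choice of $k$, this is less than $\gamma^{2-\epsilon}$.

So the auditor distinguishes the two cases in time $2^{O(n^{\alpha(k+2)/4})}$. For $\alpha=4c_k/(k+2)$, this contradicts Assumption~\ref{asp}.
\end{proof}

\section{AUDITING VIA COMPLEX GRADIENTS}
In this section we prove our main result.

\begin{theorem}[Auditing With Queries]\label{thm:main}
Let $N=1/\gamma$ if $\D=\mathcal N(0,I_d)$, and let $N=d/\gamma$ if $\D$ is a known product distribution on $\{0,1\}^d$. For every $t\ge4$, there is a $(\gamma,\gamma')$-auditor for halfspace subgroups with
\[
\gamma'=N^{-O(1+\log N/\log t)}
\]
that runs in time $\poly(d,\log(1/\delta))\cdot N^{O(t+\log N)}$. The implied constants are absolute.
\end{theorem}

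The second row of Table~\ref{tbl} follows by taking $t=4N^{\alpha/2}$. We first solve a local problem about entire functions, and then apply it to each distribution.

\subsection{Finding a Point of Large Amplitude}
The key lemma says that if a polynomial is much larger at $\beta$ than at a typical random point, then its gradient at a random point has a noticeable chance of correlating with $\beta$. The bounds do not depend on the dimension.

\begin{lemma}[Gradient Lemma]\label{lem:grad}
Let $Q\neq0$ be a polynomial on $\C^m$ of degree at most $K$. Let $\tau\ge1$ and $L>0$, and suppose that $|Q(\beta)|\ge e^L\norm Q_\tau$. Then $u=\nabla Q(g/\sqrt\tau)$ satisfies
\[
\Pr\Big\{|u\cdot\beta|^2>\frac{L^2}{2K\tau}\,|u|^2\Big\}\ge\frac1{16}\,81^{-K}e^{-2\tau|\beta|^2}.
\]
\end{lemma}
\begin{proof}
Replacing $Q(z)$ by $Q(z/\sqrt\tau)$ and $\beta$ by $\sqrt\tau\beta$, we may assume that $\tau=1$. Let
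\[
\Psi(s)=\big(\E|Q(s\beta+g)|^2\big)^{1/2}.
\]
By Fact~\ref{fac:fock}(4), $\Psi(1)\ge|Q(\beta)|\ge e^L\Psi(0)$. The mean value theorem, applied to $\log\Psi$, gives $s\in[0,1]$ with $\Psi'(s)\ge L\Psi(s)$. For this $s$, put
\[
X=|\beta\cdot\nabla Q(s\beta+g)|^2,\qquad Y=|\nabla Q(s\beta+g)|^2 .
\]
Cauchy--Schwarz gives $\Psi'(s)^2\le\E X$, and Fact~\ref{fac:fock}(4) gives $\E Y\le K\Psi(s)^2$. Hence $\frac{L^2}{2K}\E Y\le\frac12\E X$.

Let $\mathcal E=\{z:|\beta\cdot\nabla Q(z)|^2>\frac{L^2}{2K}|\nabla Q(z)|^2\}$. By the last inequality and Fact~\ref{fac:hyper},
\[
\tfrac12\E X\le\E\big[X\,\one\{s\beta+g\in\mathcal E\}\big]\le3^K\,\E X\cdot\Pr\{s\beta+g\in\mathcal E\}^{1/2}.
\]
So $\Pr\{s\beta+g\in\mathcal E\}\ge9^{-K}/4$.

It remains to remove the unknown shift. The density of $s\beta+g$ relative to that of $g$ has second moment $e^{2s^2|\beta|^2}$. By Cauchy--Schwarz,
\[
\Pr\{s\beta+g\in\mathcal E\}^2\le e^{2|\beta|^2}\Pr\{g\in\mathcal E\},
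\]
which gives the claim.
\end{proof}

We turn the lemma into a walk in $\F^m$, where $\F$ is $\R$ or $\C$. Fix $L\ge2$ and $\lambda\ge1$, and set
\[
K=\lceil12\lambda L\rceil,\qquad \nu=\frac L{2\sqrt{K\tau}},\qquad n_{\max}=\lceil\lambda L/\nu^2\rceil=O(\lambda^2\tau).
\]
We say that we have \emph{local access} to $F$ if the following holds. Given $p\in\F^m$ with $|p|^2\le4\lambda L$, we can compute a polynomial $Q$ of degree at most $K$ that satisfies $\norm{Q-(F_p)^{\le K}}\le e^{-3L}$ with probability at least $1/2$.

\begin{algorithm}[ht]
\caption{Ascent}\label{alg}
\KwIn{$L,\lambda,\tau$, and local access to $F$}
$p\gets0$, and draw $n$ uniformly from $\{0,\dots,n_{\max}\}$\;
\For{$n$ steps}{
 compute $Q$ at $p$, draw $g$, and let $u\gets\nabla Q(g/\sqrt\tau)$\;
 draw $u'$ uniformly from $\{\pm\mathrm{Re}\,u,\pm\mathrm{Im}\,u\}$ if $\F=\R$, and from $\{\pm\bar u,\pm i\bar u\}$ if $\F=\C$\;
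 $p\gets p+\nu u'/|u'|$, unless $u'=0$ or this would make $|p|^2>4\lambda L$\;
}
\Return $p$\;
\end{algorithm}

\begin{proposition}\label{prop:ascent}
Suppose that $\norm F\le1$ and that some $b\in\F^m$ has $|b|^2\le\lambda L$ and $A_F(b)\ge e^{-L}$. With probability at least $e^{-O(\lambda^3\tau^2L)}$, Algorithm~\ref{alg} returns $p$ with
\[
|b-p|^2\le6L\qquad\text{and}\qquad\norm{F_p}_\tau\ge e^{-3L}.
\]
\end{proposition}
\begin{proof}
Write $\beta=b-p$, and call $p$ \emph{good} if $\norm{F_p}_\tau\ge e^{-3L}e^{|\beta|^2/2}$. Since $\norm{F_p}_\tau\le1$, a good point satisfies both conclusions.

Suppose that $p$ is not good and $|\beta|\le|b|$, and that $Q$ is accurate. By Fact~\ref{fac:fock}(3), $|F_p(\beta)|\ge e^{-L}e^{|\beta|^2/2}$. Parts (1) and (2) of that fact then give
\[
|Q(\beta)|\ge(e^{-L}-e^{-3L}-2^{-K})\,e^{|\beta|^2/2}\ge\tfrac12e^{-L}e^{|\beta|^2/2}.
\]
On the other hand,
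\[
\norm Q_\tau\le\norm{F_p}_\tau+e^{-3L}\le2e^{-3L}e^{|\beta|^2/2}.
\]
So $|Q(\beta)|\ge e^L\norm Q_\tau$. By Lemma~\ref{lem:grad}, $|u\cdot\beta|>\sqrt2\,\nu|u|$ with probability $e^{-O(\lambda\tau L)}$. In that case, for either field, one of the four choices of $u'$ has $\mathrm{Re}(\overline{u'}\cdot\beta)>\nu|u'|$. For this choice,
\[
\big|\beta-\nu u'/|u'|\big|^2<|\beta|^2-\nu^2 .
\]
The new point has norm at most $2|b|$, so the step is taken. Call such a step successful.

Thus, as long as all steps have been successful and no good point has been visited, the next step succeeds with conditional probability $e^{-O(\lambda\tau L)}$. There cannot be $n_{\max}$ successful steps in a row from the start, because $|\beta|^2$ would become negative. So a walk of $n_{\max}$ steps visits a good point with probability at least $e^{-O(\lambda\tau Ln_{\max})}$. The independent choice of $n$ selects that point with probability $1/(n_{\max}+1)$.
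\end{proof}

A large value of $\norm{F_p}_\tau$ means that $F_p$ has substantial weight in low degree. The next lemma converts this weight into amplitude. It is the only place where the dimension affects the quality of the certificate.

\begin{lemma}[Rounding]\label{lem:round}
Let $\tau\ge2$, $L\ge2$, $\norm G\le1$ and $\norm G_\tau\ge e^{-3L}$. Put
\[
\Lambda=L\Big(1+\frac{\log(mL)}{\log\tau}\Big).
\]
Draw a uniformly random unit vector $y\in\R^m$ and a uniformly random $r\in[-\frac12,\frac12]$. Then $A_G(ry)\ge e^{-O(\Lambda)}$ with probability at least $e^{-O(\Lambda)}$.
\end{lemma}
\begin{proof}
Let $k=\lceil7L/\log\tau\rceil$. The degrees $j\ge k$ contribute at most $e^{-7L}$ to $\norm G_\tau^2$. So some $j<k$ has $\norm{G^{=j}}^2\ge e^{-6L}/(2k)$.

Let $\xi\sim\mathcal N(0,I_m)$. The components of Hermite degree $j$ of the functions $\xi^\alpha/\sqrt{\alpha!}$ with $|\alpha|=j$ are orthonormal, so $\E|G^{=j}(\xi)|^2\ge\norm{G^{=j}}^2$. Since $\E|\xi|^{2j}\le(m+2j)^j$, homogeneity gives
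\[
\E|G^{=j}(y)|^2\ge\frac{e^{-6L}}{2k(m+2j)^j}=e^{-O(\Lambda)}.
\]
Also $|G^{=j}(y)|\le1$. Hence $|G^{=j}(y)|\ge e^{-C_1\Lambda}$ with probability at least $e^{-C_1\Lambda}$, for an absolute constant $C_1$. Fix such a $y$.

The power series $r\mapsto G(ry)$ has coefficients of modulus at most $1$. On $[-\frac12,\frac12]$ it is therefore $4$-Lipschitz and within $2^{-n}$ of its truncation $P$ at degree $n\ge j$. Markov's inequality for polynomials states that $\max|P'|\le2n^2\max|P|$ on this interval. Applying it $j$ times gives
\[
\max_{|r|\le1/2}|G(ry)|\ge e^{-C_1\Lambda}(2n^2)^{-j}-2^{-n}.
\]
Take $n=\lceil C_2\Lambda\rceil$. Since $j\le7L/\log\tau$ and $\log\Lambda=O(\log(mL))$, we have $j\log(2n^2)=O(\Lambda\log C_2)$. For a large enough constant $C_2$, the maximum is thus $e^{-O(\Lambda)}$. By the Lipschitz bound, a random $r$ achieves half of the maximum with probability $e^{-O(\Lambda)}$. Finally, $A_G(ry)\ge e^{-1/8}|G(ry)|$.
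\end{proof}

We will apply the lemma to $G=F_p$, for which $A_G(ry)=A_F(p+ry)$.

\subsection{Auditing under the Gaussian Distribution}
Proposition~\ref{prop:ascent} needs a starting point within distance $O(\sqrt L)$ of the target, but the hidden frequency may have length $\poly(1/\gamma)$. We bridge the gap by viewing the classifier through a small Gaussian window, which shrinks all frequencies, and doubling the window repeatedly.

\begin{proposition}\label{prop:gauss}
Suppose that $\D$ is Gaussian and $c$ is $\gamma$-unfair. Let $N=1/\gamma$ and $t\ge4$. In time $\poly(d,t)\,N^{O(\log N)}$ and with probability $N^{-O(t+\log N)}$, we can find $v'$ with
\[
\E(v'\cdot x)^2\le N^{O(1)}\qquad\text{and}\qquad|\hat f(v')|\ge N^{-O(1+\log N/\log t)}.
\]
\end{proposition}
\begin{proof}
Let $V$ and $v$ be given by Theorem~\ref{thm:red}(1). Identify $V$ with $\R^m$, and replace $f$ by its average over $V^\perp$. This preserves $\hat f$ on $V$, the bound $|f|\le1$, and our access to bounded unbiased estimates of $f$. Put $L=\log(16/\gamma^3)$ and $\lambda=24$, so that $|\hat f(v)|\ge2e^{-L}$.

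Let $J=\lceil\log_2\gamma^{-3}\rceil$ and $\sigma_j=2^{j-J}$ for $0\le j\le J$. We construct centers $a_j\in\R^m$ such that
\begin{equation}\label{eq:inv}
b_j:=\sigma_j(v-a_j)\quad\text{satisfies}\quad|b_j|^2\le24L .
\end{equation}
This holds for $a_0=0$. At stage $j$, draw $\omega\sim\mathcal N(0,(1-\sigma_j^2)I_m)$ and define
\[
\varphi(y)=f(\sigma_jy+\omega)\,e^{-i\sigma_ja_j\cdot y},\qquad
F(z)=\E_{y\sim\mathcal N(0,I_m)}\big[\varphi(y)\,e^{-iz\cdot y+z\cdot z/2}\big].
\]

We first check local access. Let $H_\alpha$ be the orthonormal Hermite polynomials. For real $p$, the recentering $F_p$ is given by the same formula with $\varphi(y)e^{-ip\cdot y}$ in place of $\varphi(y)$. By the Hermite generating function, its coefficient on $z^\alpha/\sqrt{\alpha!}$ is
\[
(-i)^{|\alpha|}\,\E\big[\varphi(y)e^{-ip\cdot y}H_\alpha(y)\big].
\]
In particular, $\norm F^2=\E|\varphi|^2\le1$. Each coefficient has an unbiased estimator with second moment at most $1$, and at most $(m+1)^K$ of them have degree at most $K$. So averaging $2(m+1)^Ke^{6L}=e^{O(L^2)}$ samples gives local access.

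Next we check the amplitude. We have $A_F(b_j)=|\E_y f(\sigma_jy+\omega)e^{-i\sigma_jv\cdot y}|$. Since $\sigma_jy+\omega$ is a standard Gaussian, $\E_\omega A_F(b_j)\ge|\hat f(v)|\ge2e^{-L}$. Hence $A_F(b_j)\ge e^{-L}$ with probability at least $e^{-L}$.

For $j<J$, run Algorithm~\ref{alg} over $\R$ with $\tau=1$, and set $a_{j+1}=a_j+p/\sigma_j$. Then $b_{j+1}=2(b_j-p)$. By Proposition~\ref{prop:ascent}, \eqref{eq:inv} is maintained with probability $e^{-O(L)}$.

At stage $J$ we have $\sigma_J=1$ and $\omega=0$, so $A_F(z)=|\hat f(a_J+z)|$ for real $z$. Run Algorithm~\ref{alg} with $\tau=\sqrt t$, apply Lemma~\ref{lem:round} to $F_p$, and output $v'=a_J+p+ry$. This stage succeeds with probability $e^{-O(tL+\Lambda)}$. When it does, $|\hat f(v')|\ge e^{-O(\Lambda)}$ and $|v'-v|\le\sqrt{6L}+1$.

Since $\log m=O(L)$, we have $\Lambda=O(L+L^2/\log t)$. All stages together succeed with probability $e^{-O(L^2+tL)}$.
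\end{proof}

\subsection{Auditing under Product Distributions}
For Boolean attributes we cannot shrink the window continuously. Following the covering scheme of~\cite{bbk}, we add one coordinate at a time instead.

A \emph{product function} on the first $j$ coordinates is $u(x)=\prod_{l\le j}u_l(x_l)$, where each $u_l$ is a unit vector in the two-dimensional complex space $L^2(\D_l)$. Let $P_{u_l}$ be the projection onto $u_l$, acting on coordinate $l$. Define
\[
D(u,u')=\sum_{l\le j}\big(1-|\langle u_l,u'_l\rangle|^2\big),\qquad
M_u=\prod_{l\le j}\frac{I+P_{u_l}}2,\qquad q(u)=\langle f,M_uf\rangle .
\]
Since $2D(u,u')=\sum_l\norm{P_{u_l}-P_{u'_l}}_F^2$, the function $\sqrt D$ satisfies the triangle inequality.

The score $q(u)$ is easy to estimate. It is the average, over a uniformly random $S\subseteq[j]$, of
\[
\E_{x_{[d]\setminus S}}\Big|\E_{x_S}\Big[f(x)\prod_{l\in S}u_l(x_l)\Big]\Big|^2 .
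\]
Two independent draws of $x_S$ thus give an unbiased estimator with second moment at most $1$. The next lemma shows that the score can be used to prune a list of candidates.

\begin{lemma}\label{lem:pack}\leavevmode
\begin{enumerate}
\item[(1)] If $w$ is a product function on all $d$ coordinates, then $q(u)\ge|\langle f,w\rangle|^2e^{-D(u,w_{\le j})}$.
\item[(2)] A set of product functions with $q(u)\ge\mu$ and pairwise $D(u,u')\ge4\log(2/\mu^2)$ has at most $2/\mu^2$ elements.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), Cauchy--Schwarz gives $|\langle f,w\rangle|^2\le q(u)\langle w,M_u^{-1}w\rangle$. The last factor is $\prod_l(2-|\langle u_l,w_l\rangle|^2)\le e^{D(u,w_{\le j})}$.

For (2), let $c_l=|\langle u_l,u'_l\rangle|$. In operator norm, $\norm{P_{u_l}+P_{u'_l}}=1+c_l$ and $\norm{P_{u_l}P_{u'_l}}=c_l$. Hence
\[
\norm{M_uM_{u'}}\le\prod_l\frac{1+c_l}2\le e^{-D(u,u')/4}\le\mu^2/2 .
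\]
If the set has $n$ elements, then $(n\mu)^2\le\E|\sum_uM_uf|^2\le n+n^2\mu^2/2$.
\end{proof}

\begin{proposition}\label{prop:cube}
The conclusion of Proposition~\ref{prop:gauss} holds, with $N=d/\gamma$, when $\D$ is a known product distribution on $\{0,1\}^d$.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:red}(2), some product function $w(x)=e^{-iv\cdot x}$ has $|\E[fw]|\ge2e^{-L/2}$, where $L=\Theta(\log N)$. For $j=0,\dots,d$, we construct a list $\mathcal L_j$ of at most $2e^{14L}$ product functions, one of which satisfies $D(u,w_{\le j})\le104L$. The list $\mathcal L_0$ contains only the empty product. A \emph{trial} at stage $j\ge1$ consists of the following three steps.

\emph{Step 1: choose a center.} Pick $u\in\mathcal L_{j-1}$ at random and append any $u_j$. With probability $e^{-O(L)}$, we have $D(u,w_{\le j})\le105L$. Then at most $10500L$ coordinates have $1-|\langle u_l,w_l\rangle|^2>1/100$. Guess this set of coordinates, and replace each of its factors by a uniformly random unit vector. With probability $(d+1)^{-O(L)}$, no such coordinate remains and $D(u,w_{\le j})$ has not increased.

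Let $u_l^\perp$ be a unit vector orthogonal to $u_l$. For $z\in\C^j$, let $u[z]$ be the product function with factors $(u_l+z_lu_l^\perp)/\sqrt{1+|z_l|^2}$. Up to a phase, $w_{\le j}=u[b]$ for some $b$ with $|b_l|^2\le1/99$ and $|b|^2\le107L$. In particular, $\sum_l|b_l|^4\le2L$.

\emph{Step 2: define the entire function.} Fix the last $d-j$ coordinates to a random value $\omega$, and let
\[
F(z)=\E_{x_{\le j}}\Big[f(x_{\le j},\omega)\prod_{l\le j}\big(u_l(x_l)+z_lu_l^\perp(x_l)\big)\Big].
\]
By Parseval's identity, $\norm F\le1$. The bounds $s-s^2/2\le\log(1+s)\le s$ give
\begin{equation}\label{eq:amp}
A_F(z)\le\big|\E_{x_{\le j}}\big[f(x_{\le j},\omega)\,u[z]\big]\big|\le A_F(z)\,e^{\sum_l|z_l|^4/4}.
\end{equation}
At $z=b$, the middle term has mean at least $2e^{-L/2}$ over $\omega$. So $A_F(b)\ge e^{-L}$ with probability at least $e^{-L/2}$.

We have local access to $F$ with $\lambda=107$. Indeed, each Taylor coefficient of $F(p+z)$ is the mean of $f(\cdot,\omega)$ times a known function with second moment at most $e^{|p|^2}$. Multiplying by the series of $e^{-\bar p\cdot z-|p|^2/2}$ and truncating at degree $K$ amplifies errors by at most $(dL)^{O(L)}$. Hence $e^{O(L^2)}$ samples suffice.

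\emph{Step 3: ascend.} Run Algorithm~\ref{alg} over $\C$ with $\tau=1$, and output $u[p]$. If it succeeds, then
\[
D(u[p],w_{\le j})=\sum_l\frac{|p_l-b_l|^2}{(1+|p_l|^2)(1+|b_l|^2)}\le6L ,
\]
and so $q(u[p])\ge4e^{-7L}$ by Lemma~\ref{lem:pack}(1).

A trial succeeds with probability $e^{-O(L^2)}$. We run $e^{O(L^2)}$ trials and estimate the score of each output to within $e^{-7L}$. Except with probability $1/(2d)$, some trial succeeds and all estimates are accurate. Keep the outputs whose estimated score is at least $2e^{-7L}$, and let $\mathcal L_j$ be a maximal subset of them with pairwise $D\ge60L$. Lemma~\ref{lem:pack}(2) gives $|\mathcal L_j|\le2e^{14L}$. By maximality, some element has $D(u,w_{\le j})\le(\sqrt{60}+\sqrt6)^2L\le104L$, as required.

To finish, run one more trial at stage $d$, now with $\tau=\sqrt t$, and apply Lemma~\ref{lem:round}. By \eqref{eq:amp}, with probability $e^{-O(L^2+tL)}$ we obtain a product function $u$ with $|\E[fu]|\ge\eta$, where $\eta=e^{-O(L+L^2/\log t)}$.

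It remains to turn $u$ into a wave. Almost surely $u$ vanishes nowhere, so $u=e^{\ell+i\vartheta}$ for real affine functions $\ell$ and $\vartheta$. Let $B=2/\eta$, and let $s$ be a standard Cauchy variable. Then
\[
B\,\E_s\,e^{is(\ell-\log B)}=Be^{-|\ell-\log B|}.
\]
This equals $|u|$ where $|u|\le B$, and lies between $0$ and $|u|$ elsewhere. Moreover, $\E[|u|\one\{|u|>B\}]\le1/B=\eta/2$. Therefore
\[
\E_s\big|\E_x[f\,e^{i(\vartheta+s\ell)}]\big|\ge\eta^2/4 .
\]
Draw $s$, and let $v'\in[-\pi,\pi]^d$ be the vector of linear coefficients of $-(\vartheta+s\ell)$, reduced modulo $2\pi$. With probability at least $\eta^2/8$, we have $|\hat f(v')|\ge\eta^2/8$. Also, $|v'\cdot x|\le\pi d$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $c$ is $\gamma$-unfair. Run Proposition~\ref{prop:gauss} or~\ref{prop:cube}, and then draw a threshold as in Theorem~\ref{thm:red}(3). For a suitable $\gamma'=N^{-O(1+\log N/\log t)}$, this produces a $3\gamma'$-unfair halfspace with probability $N^{-O(t+\log N)}$.

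Repeat $N^{O(t+\log N)}\log(2/\delta)$ times, and estimate the unfairness of every candidate to within $\gamma'$ on fresh samples. Return a candidate whose estimate is at least $2\gamma'$, or ``fair'' if there is none. Whether or not $c$ is $\gamma$-unfair, the estimates ensure that any returned halfspace is $\gamma'$-unfair.
\end{proof}

\subsection{Repairing a Classifier}
The auditor can replace the oracle in the Lagrangian approach to fair classification~\cite{agarwal,knrw}. We show this for post-processing, where the goal is to change as few decisions as possible.

\begin{corollary}\label{cor:repair}
Let $\D$ be Gaussian, let $c$ be deterministic, and let $\gamma'$ be as in Theorem~\ref{thm:main}. For $\epsilon\in(0,1)$, in time $\poly(d,1/\epsilon)\,N^{O(t+\log N)}$ and with high probability, we can find a $\gamma$-fair classifier $\pi$ such that
\[
\E|\pi-c|\le\E|\pi^*-c|+3\epsilon\qquad\text{for every $(\gamma'/2)$-fair classifier }\pi^* .
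\]
The value $\pi(x)$ depends only on $c(x)$ and an explicit weighted sum of halfspaces.
\end{corollary}
\begin{proof}
We maintain $s=\sum_ja_j(h_j-\E h_j)$ and $W=\sum_j|a_j|$, starting from $s=0$. Let
\[
\Phi=\min_{0\le\pi\le1}\E\big[|\pi-c|+\epsilon\pi^2+s\pi\big]-\gamma'W/2 .
\]
The minimizer $\pi_s$ is $(2c-1-s)/(2\epsilon)$ clipped to $[0,1]$. Testing $\pi^*$ gives $\Phi\le\E|\pi^*-c|+\epsilon$, and testing $0$ gives $\Phi\le1-\gamma'W/2$. Initially $\Phi\ge0$, and we will only increase it, so $W\le2/\gamma'$ throughout. By strong convexity, adding $s'$ to $s$ changes the minimum by at least $\E[s'\pi_s]-\E[s'^2]/(4\epsilon)$.

There are two kinds of update. If the auditor, run on $\pi_s$, returns $h$, add $h$ with weight $\pm\epsilon\gamma'$, according to the sign of $\Cov(\pi_s,h)$. This raises $\Phi$ by at least $\epsilon\gamma'^2/4$.

Otherwise, estimate $\gamma'W/2-\E[s\pi_s]$ to within $\epsilon/2$. If the estimate exceeds $3\epsilon/2$, multiply all weights by $1-\zeta$, where $\zeta=\epsilon^2\gamma'^2/2$. This raises $\Phi$ by at least $\zeta\epsilon-\zeta^2W^2/(4\epsilon)\ge\zeta\epsilon/2$.

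After $O(\epsilon^{-3}\gamma'^{-2})$ updates, neither applies. Then $\pi_s$ is $\gamma$-fair, and
\[
\E|\pi_s-c|\le\Phi+\gamma'W/2-\E[s\pi_s]\le\Phi+2\epsilon .\qedhere
\]
\end{proof}

\section{FUTURE WORK}
The main question that we leave open is whether the exponent in $\gamma'=\gamma^{O(1/\alpha)}$ must grow as $\alpha$ shrinks. Theorem~\ref{thm:hard} shows only that it cannot stay below $2$. All of the growth comes from Lemma~\ref{lem:round}, so the heart of the question concerns tensors of constant order. Given a tensor of Frobenius norm $1$ that has overlap $\eta$ with a unit rank-one tensor, can one efficiently find overlap $\eta^C$, with $C$ independent of the order?

A second direction is to allow dependent, non-Gaussian features, such as log-concave distributions. Lemma~\ref{lem:grad} makes no reference to the data distribution. Our way of reaching a starting point near the hidden frequency, however, relies on Gaussian or product structure.

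\end{document}
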